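# Peaky Alignments: How CTC training selects among perfect fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models trained with connectionist temporal classification (CTC) output a blank at almost every frame and emit labels in short spikes. In an expressive model the loss does not require this, since every valid alignment is a global minimizer. Zeyer, Schlüter and Ney conjectured that gradient descent from a uniform initialization nevertheless ends with exactly one frame per label. We disprove this on their own one-label example. For every input length $T\ge4$, the loss tends to zero and the label eventually occupies at least two frames, though never more than a constant number. We then prove a constant bound for damped expectation-maximization, a training rule that is the same for all expressive architectures. For every transcript of two or more labels without repetitions, the expected number of non-blank frames falls below a constant independent of $T$ within $O(\log T)$ steps and stays there forever. From almost every nearly uniform initialization, the loss also tends to zero. The proof combines a count of alignments with local invariants that keep an established spike from dissolving or spreading.

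## 1 Introduction

A transcript says which labels occur in a signal, but not when. A flexible model can therefore fit its training data with many different timings, and the one it returns is decided by the training algorithm. We study this choice for the CTC loss.

**Connectionist temporal classification** CTC (Graves et al., 2006) adds a blank symbol to the alphabet and maximizes the total probability of all frame-wise alignments of the transcript. Trained models are *peaky*: nearly all frames are assigned to the blank. This matters whenever the durations of the labels are of interest.

**Peaky behavior** Bluche et al. (2015) studied the role of the blank experimentally. Liu et al. (2018) pointed to a positive feedback in training and proposed an entropy penalty. The closest work to ours is that of Zeyer et al. (2021), who related peakiness to the number of alignments that use each symbol. They proved convergence to peaky behavior for two restricted models: a bias vector shared by all frames, and a softmax layer on a one-label example. In both cases training fails to fit the data. For models that can represent every alignment, they gave simulations and conjectured that gradient descent from a uniform initialization always becomes peaky.

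**Training an expressive model** For such models, counting alignments only describes the beginning of training. Later the model leaves the nearly all-blank output and forms spikes, and a spike can then widen without changing the loss. A proof of peakiness must rule this out over unbounded time.

We consider two training rules. The first is gradient descent with free logits at each frame, the *memory model* of Zeyer et al. The second repeatedly fits the model to soft alignments, as in forward-backward training (Senior and Robinson, 1996; Hennebert et al., 1997), with damping. It is an expectation-maximization (EM) algorithm whose iterates do not depend on the architecture.

**Our contributions** We prove two results.

1. Damped EM selects peaky outputs (Theorem 1). For any transcript of at least two labels without repetitions, the expected number of non-blank frames is bounded independently of $T$ at every step after the first $O(\log T)$. The limit has zero loss for almost every nearly uniform initialization. To our knowledge, this is the first proof that training selects a peaky solution when all alignments can be fitted exactly.
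2. The conjecture of Zeyer et al. is false for their definition of peakiness, and on their example it is off by only a constant number of frames (Theorem 2).

Two cases remain incomplete. When labels repeat, our bound for EM is $O(\sqrt n)$ at step $n$. For gradient descent, we treat only the one-label example.

**Structure** Section 2 defines the loss and the training rules. Section 3 treats damped EM and Section 4 treats gradient descent. Every proof that is sketched in the text is given in full in Appendix A.

**Notation** The alphabet $\Sigma$ has $K$ symbols. The blank is $0$ and the other symbols are *labels*. Frames are indexed by $t\in\{1,\dots,T\}$, and a superscript $n$ on an iterate is the training step. A *run* is a maximal interval of frames carrying the same label. Unless stated otherwise, $c$ and $C$ are positive constants that may depend on the transcript, on $K$ and on the step size, but not on $T$ or $n$.

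## 2 Background on CTC and its training

### 2.1 The CTC loss

**Alignments** Fix a transcript $y=(y_1,\dots,y_U)$ of labels. A string $\pi\in\Sigma^T$ is *valid* if its runs spell $y$. We assume that the set $\mathcal A$ of valid strings is nonempty. A model outputs a distribution $p_t$ on $\Sigma$ at each frame. Let $\mathbb P$ be the product of these distributions. The likelihood and the loss are
$$P(p)=\mathbb P(\mathcal A),\qquad L(p)=-\log P(p).$$

Let $\mathbb Q=\mathbb P(\cdot\mid\mathcal A)$. Its marginals $q_t$ form the *soft alignment*. Let $A_t(j)$ be the probability that $\pi\sim\mathbb P$ is valid after frame $t$ is overwritten with $j$. Then
$$q_t(j)=p_t(j)\,r_t(j),\qquad r_t(j)=\frac{A_t(j)}{P(p)}\le\frac1{P(p)}. \tag{1}$$

**Peakiness** We measure peakiness by the expected number of non-blank frames,
$$N(p)=\sum_{k\neq0}N_k(p),\qquad N_k(p)=\sum_t p_t(k).$$
The blank is the unique most likely symbol at all but $2N(p)$ frames or fewer. For comparison, a uniformly chosen valid alignment has about $UT/(2U+1)$ non-blank frames, and the point mass on it has zero loss.

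A *Viterbi alignment* is a valid string of maximal probability. We call $p$ *strictly peaky* if every Viterbi alignment gives each label exactly one frame. This is the definition of peaky behavior in Zeyer et al. (2021).

### 2.2 Two training rules

**Gradient descent** In the memory model, $p_t=\operatorname{softmax}(z_t)$ with free parameters $z_t\in\mathbb R^K$. Gradient descent on $L$ reads
$$z_t^{n+1}=z_t^n+\eta\,(q_t^n-p_t^n). \tag{2}$$

**Damped EM** Fix $\eta\in(0,1)$. At each step, fit the model by cross-entropy to the targets $(1-\eta)p+\eta q$. For any model that can represent all positive frame-wise distributions, the minimizer outputs these targets. Thus $p^{n+1}=F(p^n)$, where
$$F(p)_t(j)=p_t(j)\big(1-\eta+\eta\,r_t(j)\big). \tag{3}$$
This is also natural gradient descent in the output probabilities, because $q-p$ is the Fisher–Rao gradient of $-L$.

Set $\chi(p)^2=\sum_{t,j}p_t(j)(r_t(j)-1)^2$. We need a quantitative form of the classical ascent property (Baum and Eagon, 1967; Baum and Sell, 1968).

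**Lemma 1 (Descent).** *If $P(p)\ge\lambda>0$, then $L(p)-L(F(p))\ge\frac{\eta\lambda}{2}\chi(p)^2$.*

*Proof.* We have $P(F(p))/P(p)=\mathbb E_{\mathbb Q}\prod_t(1-\eta+\eta r_t(\pi_t))$. By Jensen's inequality and $1-\eta+\eta r\ge r^\eta$, the logarithm of this ratio is at least
$$\eta\sum_{t,j}p\,r\log r=\eta\sum_{t,j}p\,(r\log r-r+1).$$
On $[0,1/\lambda]$ we have $r\log r-r+1\ge\frac\lambda2(r-1)^2$. ∎

## 3 Damped EM selects peaky alignments

In this section $(p^n)$ follows (3).

**The blank takes over** We allow small perturbations of the uniform initialization.

**Definition 1 (Nearly uniform output).** An output $p$ is *$\delta_0$-uniform* if $\big|\sum_{t\in I}\log(Kp_t(j))\big|\le\delta_0$ for every interval $I$ and every symbol $j$.

By Kolmogorov's maximal inequality, independent centered Gaussian logits of variance $o(1/T)$ satisfy this with probability tending to one.

**Proposition 1.** *Suppose that $y$ contains two different labels. There are constants $\delta_0,T_0,C$ such that, if $T\ge T_0$ and $p^0$ is $\delta_0$-uniform, then at some step $n_0\le C\log T$,*
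$$N(p^{n_0})\le C\qquad\text{and}\qquad L(p^{n_0})\le C.$$

*Sketch of proof.* At initialization the soft alignment counts valid strings. At every frame, the fraction of them that carry the blank exceeds the fraction that carry any given label, by a fixed margin. After one step, long runs are therefore exponentially unlikely. The soft alignment then puts mass $O(1/T)$ on the labels at each frame, and $p^n$ follows it geometrically. See Appendix A.1.

**Few frames are uncertain** By Lemma 1, the likelihood stays above a constant $\lambda>0$ from step $n_0$ on. This alone restricts the output. Let
$$c_t=\mathbb P(\pi_t\ne\pi_{t+1}),\qquad u_t=1-\max_jp_t(j),\qquad B=4\big(2U+\log(1/\lambda)\big).$$

**Lemma 2 (Bounded uncertainty).** *If $T\ge2$ and $P(p)\ge\lambda$, then $\sum_{t<T}c_t\le B$ and $\sum_tu_t\le2B$.*

*Proof.* Let $X$ count the indices $t$ of a fixed parity with $\pi_t\neq\pi_{t+1}$. It is a sum of independent indicators, and $X\le2U$ on $\mathcal A$. Hence
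$$\lambda\le e^{2U}\,\mathbb Ee^{-X}\le e^{2U-\mathbb EX/2}.$$
Adding the two parities gives the first bound. The second follows from $1-c_t=\sum_jp_t(j)p_{t+1}(j)$, which implies $c_t\ge\max(u_t,u_{t+1})$. ∎

**Runs cannot spread** Lemma 2 still allows long runs of nearly certain frames. To exclude them, assume that the labels of $y$ are pairwise distinct, and name them so that $y=(1,\dots,U)$. Set
$$\theta=1-\frac\eta2,\qquad \epsilon=\frac\lambda4,\qquad R=\exp\frac{8}{(1-\eta)\lambda},\qquad \delta=\frac{\epsilon^2}{6R}.$$

**Lemma 3 (Comparison rules).** *Let $p^m$ be positive with $P(p^m)\ge\lambda$, and let $n\ge m$.*

*(a) If $A_t^l(j)\le2\epsilon$ for $m\le l<n$, then $p^n_t(j)\le\theta^{n-m}p_t^m(j)$.*

*(b) If $A^l_t(j)\le A^l_{t'}(j')+4\theta^{l-m}$ for $m\le l<n$, then*
$$\frac{p_t^n(j)}{p_{t'}^n(j')}\le R\,\frac{p_t^m(j)}{p^m_{t'}(j')}.$$

*Proof.* In case (a) we have $r_t^l(j)\le1/2$, and (3) gives the claim. In case (b), step $l$ multiplies the ratio by at most $1+\frac{4\eta\theta^{l-m}}{(1-\eta)\lambda}$, and $\sum_{i\ge0}\theta^i=2/\eta$. ∎

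**Definition 2 (Anchor).** A label $k$ of $y$ is *anchored* at frame $s$ if $p_{s+i}(k)\ge1-\delta$ for all five indices $|i|\le2$.

**Proposition 2 (Anchored labels stay).** *Suppose that the labels are distinct, that $p^m$ is positive with $P(p^m)\ge\lambda$, and that $k$ is anchored at $s$ at step $m$. Then $1-p_s^n(k)\le\delta\theta^{n-m}$ for all $n\ge m$.*

*Sketch of proof.* Frame $s$ converges geometrically as long as its two neighbors stay close to $k$. At frame $s+1$, the blank gains nothing over $k$, and the only other competitor is $k+1$. That label does at least as well at $s+2$ as at $s+1$. If it invades the run, it reaches $s+2$ first and keeps its lead there forever. See Appendix A.2.

**Proposition 3 (Anchored labels do not spread).** *Under the assumptions of Proposition 2, $N_k(p^n)\le2+2N(p^m)/\delta$ for all $n\ge m$.*

*Proof.* Let $t$ be the first frame after $s$ with $p_t^m(0)\ge1-\delta$, if there is one. We show by induction that $p_t^n(k)\le\epsilon$ for all $n\ge m$. This holds at step $m$. Suppose that it holds at the steps $m\le l<n$.

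A valid string with $k$ at $s$ and at some $t'>t$ also has $k$ at $t$. Hence
$$A^l_{t'}(k)\le 1-p^l_s(k)+p^l_t(k)\le2\epsilon,$$
and Lemma 3(a) gives
$$p^l_{t'}(k)\le\theta^{l-m}p^m_{t'}(k)\qquad\text{for } t'>t,\ m\le l\le n. \tag{4}$$

If a valid string has $k$ at $s$ and at $t$ but not at $t+1$, then it remains valid when frame $t$ is made blank. By Proposition 2 and (4),
$$A_t^l(k)\le A_t^l(0)+1-p^l_s(k)+p^l_{t+1}(k)\le A_t^l(0)+2\theta^{l-m},$$
where the term $p_{t+1}^l(k)$ is absent if $t=T$. Lemma 3(b) gives $p_t^n(k)\le2R\delta\le\epsilon$, which closes the induction.

The same argument applies to the left of $s$. By (4), the mass of $k$ beyond the two blocking frames never exceeds $N(p^m)$. Every frame between them has non-blank probability greater than $\delta$ at step $m$, so there are at most $N(p^m)/\delta$ such frames. If a blocking frame does not exist, this count extends to the corresponding end of the input. ∎

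**Convergence** It remains to check that training fits the transcript.

**Proposition 4.** *For every transcript and every positive $p^0$, the iterates converge to a limit $p^\infty$. If the labels are distinct, then $L(p^\infty)=0$ for Lebesgue-almost every positive $p^0$.*

*Sketch of proof.* Convergence follows from the Łojasiewicz inequality. A fixed point is linearly unstable unless the frames are pairwise independent under $\mathbb Q$. For CTC with distinct labels, pairwise independence forces zero loss. See Appendix A.3.

These results combine into the main theorem.

**Theorem 1.** *Let $y$ contain two different labels, and let $\eta\in(0,1)$. There are constants $\delta_0,C>0$, depending only on $y$, $K$ and $\eta$, such that the following holds for every $T$ and every $\delta_0$-uniform initialization of damped EM.*

1. *If the labels of $y$ are pairwise distinct, then*
$$N(p^n)\le C\qquad\text{for all } n\ge C\log T.$$
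*In particular $N(p^\infty)\le C$. For almost every such initialization, $L(p^\infty)=0$.*
2. *In general, $N(p^n)\le C\sqrt n$ for all $n\ge C\log T$.*

*Proof.* Since $N\le T$, we may assume $T\ge T_0$. By Proposition 1 and Lemma 1, there is a constant $\lambda>0$ with $P(p^n)\ge\lambda$ for all $n\ge n_0$.

*Part 1.* Suppose that a label $k$ of $y$ is not anchored anywhere at some step $n\ge n_0$.

- A frame with $p_t(k)<1-\delta$ satisfies $p_t(k)\le u_t/\delta$. By Lemma 2, such frames contribute at most $2B/\delta$ to $N_k$.
- The remaining frames form blocks of length at most four. A block that ends at $t<T$ has $c_t\ge\delta/2$, so there are at most $1+2B/\delta$ blocks.

Thus $N_k(p^n)\le4+10B/\delta$. The mass of a label that does not occur in $y$ only decreases.

Let $m_1\le m_2\le\cdots$ be the first steps, from $n_0$ on, at which the various labels are anchored. There are at most $U$ of them. With $C_0=N(p^{n_0})+U(4+10B/\delta)$, Proposition 3 gives
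$$N(p^n)\le C_0+\sum_{i:\,m_i\le n}\Big(2+\frac2\delta N(p^{m_i})\Big)\qquad\text{for all } n\ge n_0. \tag{5}$$
By (1) and (3), one step multiplies $N$ by at most $1/\lambda$. So either $m_i=n_0$, or (5) at step $m_i-1$ bounds $N(p^{m_i})$ in terms of the values at earlier anchoring steps. By induction on $i\le U$, all the $N(p^{m_i})$ are bounded by a constant, and (5) gives the claimed bound. The statements about the limit follow from Proposition 4.

*Part 2.* We have $q_t(0)-p_t(0)=\operatorname{Cov}_{p_t}(\mathbf 1_{\{0\}},r_t)$ and $p_t(0)(1-p_t(0))\le u_t$. By the Cauchy–Schwarz inequality and Lemma 2,
$$|N(p^{n+1})-N(p^n)|\le\sqrt{2B}\,\chi(p^n).$$
Lemma 1 gives $\sum_{n\ge n_0}\chi(p^n)^2\le C$. A second application of Cauchy–Schwarz yields $N(p^n)\le C+C\sqrt n$. ∎

## 4 Gradient descent is not strictly peaky

We turn to the running example of Zeyer et al. (2021), in which $\Sigma=\{0,1\}$ and $y=(1)$. We run (2) from $z^0=0$ with a step size $\eta\in(0,2]$.

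**Interval weights** In this section $p_t$ and $q_t$ denote the probabilities of the label. Let $h_t=z_t(1)-z_t(0)$ and $w_t=e^{h_t}$, so that
$$h_t^{n+1}=h_t^n+2\eta\,(q_t^n-p_t^n).$$
A valid string is a nonempty interval $I$, with weight $w(I)=\prod_{t\in I}w_t$. We use four total weights:

- $Z$, for all intervals;
- $a_t$, for those ending at $t-1$;
- $b_t$, for those starting at $t+1$;
- $f_t$, for those that avoid $\{t-1,t,t+1\}$.

The intervals that contain $t$ have total weight $w_t(1+a_t)(1+b_t)$, and the others have total weight $a_t+b_t+f_t$. Therefore
$$q_t-p_t=\frac{p_t\,G_t}{Z},\qquad G_t=1+a_tb_t-f_t. \tag{6}$$

**Proposition 5.** *At every step, $w$ is symmetric about the center $(T+1)/2$ and non-increasing away from it. The loss tends to zero. Every limit point of $(p^n)$ equals $1$ on a nonempty centered interval, and equals $0$ elsewhere except possibly at the two frames adjacent to that interval.*

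*Sketch of proof.* A reflection argument shows that the shape is preserved, and every stationary point of this shape has zero loss. See Appendix A.4.

In particular, an output that decodes to the empty transcript can only be a transient of training.

**A single frame is unstable** Next to a certain spike, the label and the blank are almost equally good. The remaining force on that frame has order $1/n$ and favors the label. Since $1/n$ is not summable, the spike widens.

**Proposition 6.** *Let $T\ge4$. For all large $n$, we have $w_t^n>1$ at the two central frames if $T$ is even, and at the three central frames if $T$ is odd.*

*Proof.* For even $T$, Proposition 5 shows that both central probabilities tend to one. Let $T$ be odd, and index the frames so that the center is $0$. In this proof, constants may depend on $T$.

At every limit point, $p_0=1$, $A_0(1)=1$ and $A_0(0)=2p_1(1-p_1)\le1/2$. Using $e^x\ge1+x$, we get
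$$w_0^{n+1}-w_0^n\ge2\eta\,w_0(q_0-p_0)=2\eta\,p_0^2\,\frac{A_0(1)-A_0(0)}{P}\ge\eta-o(1).$$
For every $t$, the bounds $-p_t\le q_t-p_t\le1-p_t$ show that $w_t$ and $1/w_t$ each grow by at most a constant per step. So there is $c_1\in(0,1]$ such that, for large $n$,
$$w_0\le Cn\qquad\text{and}\qquad w_0w_2\ge c_1.$$

Consider the steps at which $w_1\le1+c_1/2$. Along them, Proposition 5 gives $w_t\to0$ for $|t|\ge2$. Hence $f_1=w_{-1}+o(1)$ and $Z\le Cn$, while $a_1b_1\ge w_0w_2\ge c_1$. At all late steps of this kind, $G_1\ge c_1/4$, and by (6) the value $h_1$ increases by at least $c\,p_1/n$.

As $\sum1/n=\infty$, it follows that $w_1>1+c_1/2$ at arbitrarily late steps. Since $q-p\to0$, a late step cannot take $w_1$ from above $1+c_1/2$ to at most $1$. Below $1+c_1/2$ it increases. Thus $w_1=w_{-1}>1$ for all large $n$. ∎

**The widening stops** Each frame is pushed toward the label by the product of the odds on its two sides. Controlling this product gives an invariant region.

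**Proposition 7.** *There is an absolute constant $d$ such that, for every $T\ge T_0(\eta)$ and every $n\ge n_1(\eta)$, at most $2d$ frames have $w^n_t\ge1$.*

*Sketch of proof.* Take $t$ at distance $d$ from the center, and a small absolute constant $\varepsilon$. The conditions $w_t\le\varepsilon$ and $w_{t-1}w_{t+1}\le1/4$ are jointly preserved by (2), and they hold after a bounded number of steps. See Appendix A.5.

**Theorem 2.** *Let $\Sigma=\{0,1\}$, $y=(1)$, $T\ge4$ and $\eta\in(0,2]$. Gradient descent in the uniformly initialized memory model drives the loss to zero. At all sufficiently late steps, every Viterbi alignment gives the label at least two frames (three if $T$ is odd) and at most $C(\eta)$ frames. In particular, the model is not strictly peaky at any late step.*

*Proof.* The loss tends to zero by Proposition 5. Viterbi alignments are the intervals of maximal weight. When $w$ is unimodal with maximum greater than one, such an interval contains every frame with $w_t>1$ and no frame with $w_t<1$. Propositions 6 and 7 give the bounds, with $C(\eta)=\max(2d,T_0(\eta))$. ∎

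## 5 Conclusion

An expressive model trained with CTC need not give exactly one frame to each label, but a bound independent of the input length can still hold. For damped EM with distinct labels, the number of alignments first favors the blank, and the spikes that form afterwards cannot spread. For gradient descent, we proved such a bound on the one-label example. It remains open whether it extends to gradient descent on longer transcripts, and to EM with repeated labels. Our constants grow rapidly with the length of the transcript, and we have not tried to optimize them.

## A Proofs

### A.1 Proof of Proposition 1

**The first step** A valid string is determined by integers $0\le\xi_1\le\dots\le\xi_{2U}\le T$, where the $i$-th run occupies $(\xi_{2i-1},\xi_{2i}]$. Every strictly increasing vector gives a valid string, and only $O(T^{2U-1})$ vectors have ties. So the uniform law on $\mathcal A$ is within $O(1/T)$, in total variation, of the law of the order statistics of $2U$ independent uniform points of $\{0,\dots,T\}$.

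Frame $t$ lies in the $i$-th run when exactly $2i-1$ of these points are smaller than $t$. Put $x=t/(T+1)$. Up to $O(1/T)$, the fraction of valid strings with a blank at $t$, minus the fraction with label $j$ at $t$, equals
$$(1-2x)^{2U}+\sum_{i:\,y_i\ne j}\binom{2U}{2i-1}x^{2i-1}(1-x)^{2U-2i+1}.$$
The sum is nonempty because $y$ contains two different labels. The expression is therefore positive on $[0,1]$, and so it is at least a constant $2\gamma\in(0,1]$.

A valid string consists of at most $2U+1$ constant stretches. Under a $\delta_0$-uniform output, its probability is within a factor $e^{\pm(2U+1)\delta_0}$ of $K^{-T}$. For small $\delta_0$ and large $T$, we get $q^0_t(0)-q^0_t(j)\ge\gamma$. Decreasing $\delta_0$ if needed,
$$p_t^1(0)-p_t^1(j)\ge\kappa:=\eta\gamma/2\qquad\text{for all } t \text{ and all } j\ne0.$$

**The following steps** Let $\rho=1-\eta$. With $\delta_0\le\log2$, we always have $p^n_t(j)\ge\rho^n/(2K)$. Consider the statement
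$$H_n:\qquad p_t^n(0)-p_t^n(j)\ge\kappa\quad\text{and}\quad1-p_t^n(0)\le2\rho^{n-1}\qquad\text{for all } t \text{ and all } j\neq0.$$
We have proved $H_1$. Under $H_n$, the odds $p_t^n(j)/p_t^n(0)$ are at most $1-\kappa$, and they lie between
$$w_-=\frac{\rho^n}{2K}\qquad\text{and}\qquad w_+=\frac{2\rho^{n-1}}{\kappa}.$$

Give each string the product of the odds at its non-blank frames as its weight. The valid strings whose runs are single, non-adjacent frames show that the total weight $Z$ of $\mathcal A$ satisfies
$$Z\ge\binom{T-U+1}{U}w_-^U\ge c\,(Tw_-)^U. \tag{7}$$
For one label, all possible runs have total weight at most $Tw_+/\kappa$. Those through a given frame have total weight at most $w_+/\kappa^2$. Since $w_+/w_-$ is a constant,
$$1-q_t^n(0)\le\frac{U\,(w_+/\kappa^2)\,(Tw_+/\kappa)^{U-1}}{Z}\le\frac{C_1}{T},$$
where $C_1$ does not depend on $n$ or $T$.

Assume $H_1,\dots,H_n$. The iterate $p^{n+1}$ is a convex combination of $p^1,q^1,\dots,q^n$, with weight $\rho^n$ on $p^1$. For $T\ge4C_1$, this gives the first inequality of $H_{n+1}$, together with
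$$1-p_t^{n+1}(0)\le\rho^n+C_1/T.$$
So $H_{n+1}$ holds whenever $\rho^n\ge C_1/T$.

Let $n_0$ be the first step with $\rho^{n_0}<C_1/T$. Then $n_0\le C\log T$ and $H_{n_0}$ holds. At this step, $1-p_t(0)\le2C_1/(\rho T)$ and $Tw_-\ge\rho C_1/(2K)$. The first bound gives $N(p^{n_0})\le C$. Together with (7), the two bounds give $P(p^{n_0})=Z\prod_tp_t(0)\ge c$ for large $T$. ∎

### A.2 Proof of Proposition 2

Shift the indices so that $s=0$ and $m=0$, and write $e_i^n=1-p_i^n(k)$. We prove by induction that $e_{\pm1}^n\le\epsilon$ for all $n$. Suppose that this holds for $n<n^*$. By reversal of time, it suffices to bound $e_1^{n^*}$.

Let $j=k+1$. If $k=U$, let $j$ be a formal symbol of probability zero. In a valid string, only $k$, $0$ and $j$ can directly follow $k$. Let $\nu_i^n$ be the total probability of all other symbols at frame $i$.

**1. The central frame.** For $a\neq k$, a string containing $(k,a,k)$ is invalid. Hence $A_0(a)\le e_{-1}+e_1\le2\epsilon$, and Lemma 3(a) gives
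$$e_0^n\le\delta\theta^n\qquad\text{for } n\le n^*. \tag{8}$$

**2. Symbols that cannot follow $k$.** For $a\notin\{k,0,j\}$, we have $A_1(a)\le e_0\le\epsilon$ and $A_2(a)\le e_1\le\epsilon$. Hence
$$\nu_1^n,\ \nu_2^n\le\delta\theta^n\qquad\text{for } n\le n^*. \tag{9}$$

**3. The blank at frame 1.** A blank that directly follows $k$ in a valid string can be replaced by $k$. Thus $A_1(0)\le A_1(k)+e_0$. By (8) and Lemma 3(b),
$$p_1^{n^*}(0)\le2R\delta. \tag{10}$$

**4. The label $j$ at frame 1.** Let $n'$ be the first step with $e_2^{n'}>\epsilon$, possibly infinite. For $n<\min(n',n^*)$ and $a\ne k$, we have $A_1(a)\le e_0+e_2\le2\epsilon$. Hence
$$e_1^n\le\delta\theta^n\qquad\text{for } n\le\min(n',n^*). \tag{11}$$
If $n'\ge n^*$, this closes the induction. Assume that $n'<n^*$.

As in step 3, $A_2(0)\le A_2(k)+e_1$. By (11) and Lemma 3(b), $p_2^{n'}(0)\le2R\delta$. Together with (9), this gives
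$$p_2^{n'}(j)\ge\epsilon-3R\delta\ge\epsilon/2.$$
In particular $k<U$, and by (11),
$$p_1^{n'}(j)\big/p_2^{n'}(j)\le2\delta/\epsilon. \tag{12}$$

Let $V$ be the probability that the string is valid after frames $0,1,2$ are overwritten with $(k,j,j)$. We compare both $A_1(j)$ and $A_2(j)$ with $V$.

- The pattern $(k,j,k)$ is never valid, and a valid string with pattern $(k,j,0)$ stays valid with $(k,j,j)$. Hence $A_1(j)\le V+e_0+\nu_2$.
- The patterns $(k,k,j)$, $(k,0,j)$ and $(k,j,j)$ spell the same transcript in every context. Hence $A_2(j)\ge V-e_0-\nu_1$.

By (8) and (9), it follows that $A^n_1(j)\le A^n_2(j)+4\delta\theta^n$ for $n\le n^*$. We apply Lemma 3(b) from step $n'$ and use (12):
$$p_1^{n^*}(j)\le2R\delta/\epsilon. \tag{13}$$

Adding (9), (10) and (13) gives $e_1^{n^*}\le5R\delta/\epsilon\le\epsilon$. The induction is complete, so (8) holds for all $n$. ∎

### A.3 Proof of Proposition 4

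**Convergence** We follow Absil et al. (2005) and use the inequality of Łojasiewicz (1965). If $\Phi$ is real-analytic near a compact set on which it equals a constant $\Phi_\infty$, then $\|\nabla\Phi\|\ge c|\Phi-\Phi_\infty|^\alpha$ near that set, for some $c>0$ and $\alpha\in(0,1)$. In this subsection, constants may depend on $T$ and on $p^0$.

Define $\Phi(v)=L(p)$, where $p_t(j)=v_t(j)^2/\|v_t\|^2$. At $v=\sqrt p$ we have $\|\nabla\Phi(v)\|=2\chi(p)$. The limit points of $\sqrt{p^n}$ form a compact set near which $\Phi$ is analytic, and on which it equals $\Phi_\infty=\lim L(p^n)$.

Let $\Delta_n=L(p^n)-\Phi_\infty$. If some $\Delta_n$ is zero, then $p^n$ is a fixed point by Lemma 1. Otherwise, for large $n$,
$$\Delta_n-\Delta_{n+1}\ge c\,\chi(p^n)^2\ge c\,\chi(p^n)\,\Delta_n^\alpha.$$
By concavity, $\chi(p^n)\le C(\Delta_n^{1-\alpha}-\Delta_{n+1}^{1-\alpha})$, which is summable. Since $\|p^{n+1}-p^n\|_2\le\chi(p^n)$, the iterates converge. The limit satisfies $P>0$ and $q=p$.

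**Lemma 4.** *Suppose that the labels are distinct, that $P(p)>0$ and $q=p$, and that the frames are pairwise independent under $\mathbb Q$. Then $P(p)=1$.*

*Proof.* The laws $\mathbb P$ and $\mathbb Q$ have the same marginals on single frames and on pairs. In particular, labels outside $y$ have probability zero. Let $S_k=\{t:p_t(k)>0\}$. For $k<k'$, we have $\max S_k\le\min S_{k'}$. So, $\mathbb P$-almost surely, a string is valid if and only if each label has exactly one run.

We claim that each label $k$ has a frame with $p_t(k)=1$. Suppose not. Then $S_k$ has at least two elements. Let $s<t$ be its extreme points. Since $\mathbb Q(\pi_s=\pi_t=k)>0$, we have $S_k=[s,t]$.

The constraints on earlier labels involve only frames up to $s$, and those on later labels involve only frames from $t$ on. So, under $\mathbb Q$, the run of $k$ equals an interval $I\subseteq[s,t]$ with probability proportional to $\prod_{i=s}^t g_i(\mathbf 1\{i\in I\})$, for some non-negative functions $g_i$. Both values of each $g_i$ are positive, because $0<q_i(k)<1$. This probability is therefore proportional to $w(I)=\prod_{i\in I}w_i$, with $0<w_i<\infty$.

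Let $J$ be the set of frames strictly between $s$ and $t$. Independence of the events $\{\pi_s=k\}$ and $\{\pi_t=k\}$ is equivalent to
$$w(J)\sum_{I}w(I)=\sum_{I',I''}w(I')\,w(I'').$$
Here $I$ ranges over the nonempty subintervals of $J$, while $I'$ and $I''$ range over its prefixes and suffixes, possibly empty. The intersecting pairs $(I',I'')$ correspond bijectively to the intervals $I=I'\cap I''$, and they contribute exactly the left side. The pair of empty sets contributes a further $1$. This contradiction proves the claim.

Thus the number of runs of $k$ is at least one, $\mathbb P$-almost surely. Its expectation depends only on marginals of at most two frames, so it equals its value under $\mathbb Q$, which is one. Hence each label has exactly one run almost surely, and $P(p)=1$. ∎

**Instability** The following trace argument is due to Kleinberg et al. (2009), in the setting of congestion games. The map $F$ is analytic on the subset $\{P>0\}$ of the affine hull of the product of simplices.

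Write the tangent vectors to the face containing $p$ as $p_t(j)\phi_t(j)$, with $\mathbb E_{p_t}\phi_t=0$. Use the inner product $\langle\phi,\psi\rangle=\sum_t\mathbb E_{p_t}[\phi_t\psi_t]$. On this space, the derivative $H$ of $p\mapsto q$ satisfies
$$\langle\psi,H\phi\rangle=\operatorname{Cov}_{\mathbb Q}\Big(\sum_t\psi_t(\pi_t),\ \sum_t\phi_t(\pi_t)\Big).$$
So $H$ is self-adjoint and positive semi-definite.

The Jacobian of $F$ is block triangular. One block is $(1-\eta)I+\eta H$. The other is diagonal, with an entry $1-\eta+\eta r_t(j)>0$ for each coordinate with $p_t(j)=0$. Hence $F$ is a local diffeomorphism at every output with $P>0$.

At a fixed point, the diagonal blocks of $H$ are identities, so its eigenvalues have mean one. If $P(p)<1$, Lemma 4 shows that $H\ne I$. The Jacobian then has an eigenvalue greater than one.

We conclude as in Lee et al. (2016), using the center-stable manifold theorem (Shub, 1987, Theorem III.7). If a smooth local diffeomorphism has an eigenvalue of modulus greater than one at a fixed point, then this point has a neighborhood $W$ such that the points whose forward orbit stays in $W$ lie in a submanifold of positive codimension.

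Countably many such neighborhoods cover the fixed points with $0<P<1$. An orbit that converges to one of these points eventually lies in one of the corresponding submanifolds. On positive outputs, each iterate of $F$ is a local diffeomorphism, so preimages of null sets are null. The exceptional initializations therefore form a null set. ∎

### A.4 Proof of Proposition 5

**Shape** Symmetry is clearly preserved. Suppose that $w$ has the stated shape, and let $(T+1)/2\le t<T$. Then $Z(q_t-q_{t+1})$ is the weight of the intervals ending at $t$, minus the weight of those starting at $t+1$.

The reflection $i\mapsto2t+1-i$ maps the second family injectively into the first, and it moves none of their frames farther from the center. Hence $q_t\ge q_{t+1}$. For $\eta\le2$, the function $h\mapsto h-2\eta e^h/(1+e^h)$ is non-decreasing. So the next iterate has the same shape.

**Limit points** We have $L=\sum_t\log(1+e^{h_t})-\log Z$. The first term has a $\frac14$-Lipschitz gradient in $h$, and the second is concave. Each step therefore lowers $L$ by at least
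$$2\eta(1-\eta/4)\|q-p\|_2^2\ge\eta\|q-p\|_2^2.$$
So $q-p\to0$, and every limit point $p$ is symmetric and unimodal, with $P(p)>0$ and $q=p$. Let $t$ be the last frame of its support.

Suppose that all $p_i<1$. By (6), $G_i=0$ on the support. Since $b_t=0$, we get $f_t=1$, which forces $w_{t-2}>0$. Then $f_{t-1}<f_t=1$, so $G_{t-1}>0$. This is a contradiction.

So $p$ equals one on a nonempty centered interval. Let $s$ be the last frame of this interval, and suppose that $t\ge s+2$. Making frame $t$ blank preserves validity. Giving it the label destroys validity whenever the frames strictly between $s$ and $t$ are blank, and such valid strings have positive probability. Thus $A_t(1)<A_t(0)$ and $q_t<p_t$, again a contradiction.

Hence $t\le s+1$. By symmetry, every limit point has the stated form, and it satisfies $P=1$. ∎

### A.5 Proof of Proposition 7

Set
$$\Gamma=e^8,\qquad\varepsilon=\frac1{32\Gamma},\qquad d=\lceil3\Gamma/\varepsilon\rceil+1,\qquad t=\lceil T/2\rceil+d,$$
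and take $T$ large enough that $t<T$. We use the shape of $w$ from Proposition 5 throughout.

**An invariant region** We show that the conditions
$$w_t\le\varepsilon,\qquad \omega:=w_{t-1}w_{t+1}\le\tfrac14 \tag{14}$$
are preserved by one step. Under (14), a geometric series gives $b_i\le2w_{i+1}$ for $i\ge t-1$, with the convention $w_{T+1}=0$. We also have $a_{i+1}=w_i(1+a_i)$ and $f_i\ge a_{i-1}$. One step changes each $h_i$ by at most $4$.

*First condition.* If $w_t<\varepsilon/\Gamma$, it cannot fail after one step. Otherwise, the single frames from the center to $t-2$ give $f_t\ge(d-1)\varepsilon/\Gamma\ge3$. Moreover,
$$a_tb_t\le2\omega(1+a_{t-1})\le\tfrac12(1+f_t).$$
Hence $G_t\le(3-f_t)/2\le0$, and $w_t$ does not increase.

*Second condition.* If $\omega<1/(4\Gamma)$, it cannot fail after one step. Otherwise $w_{t-1}\ge1/(4\Gamma\varepsilon)\ge1$, so all frames from the center to $t-1$ have weight at least one. This gives $f_{t-1}\ge1$ and $f_{t+1}\ge a_t+2$. Therefore
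$$G_{t-1}\le a_{t-1}b_{t-1}\le2\varepsilon\,a_{t-1},$$
$$G_{t+1}\le1+2\varepsilon^2(1+a_t)-a_t-2\le-\tfrac12a_t\le-\tfrac12w_{t-1}a_{t-1}.$$
Since $p_{t+1}\ge w_{t+1}/2$,
$$p_{t-1}G_{t-1}+p_{t+1}G_{t+1}\le a_{t-1}\,(2\varepsilon-\omega/4)\le0.$$
By (6), $\omega$ does not increase.

Under (14), at most $2d$ frames have weight at least one. It remains to show that all weights are at most $\varepsilon$ after a bounded number of steps.

**Entering the region** Let $x_i=i-(T+1)/2$. Counting intervals gives $q_i^0=\frac{2i(T+1-i)}{T(T+1)}$, as in Zeyer et al. (2021). Hence
$$h_i^1=\frac\eta T-\frac{4\eta\,x_i^2}{T(T+1)}.$$

Put $\ell=(3T^2/(4\eta))^{1/3}$ and let $T\to\infty$. At step one, an interval with endpoints $x\approx\ell u$ and $x\approx\ell v$ has weight tending to $e^{u^3-v^3}$. For intervals that contain the central frame $\lceil T/2\rceil$, the weight is at most $Ce^{-c(|u|^3+|v|^3)}$. By dominated convergence, their total weight divided by $\ell^2$ tends to
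$$\Big(\int_0^\infty e^{-u^3}\,du\Big)^2=2\iint_{0<u<v}e^{-u^3-v^3}\,du\,dv.$$
By Fatou's lemma, the corresponding lower limit for the other intervals is at least
$$2\iint_{0<u<v}e^{u^3-v^3}\,du\,dv,$$
which is strictly larger. So for large $T$, the central frame has $q^1\le\frac12-c$, while $p^1=\frac12+O(1/T)$ there. After the second step, all frames therefore satisfy $h_i\le-c'$, for a constant $c'=c'(\eta)>0$.

Now suppose that $-4n\le h_i^n\le-c'$ for all $i$. Then $Z\ge Te^{-4n}$, and
$$q_i^n\le\frac{e^{4n}}{T\,(1-e^{-c'})^2},\qquad p_i^n\ge\tfrac12e^{-4n}.$$
For any fixed number of steps and $T$ large enough, we thus have $q_i^n\le p_i^n/2$. Every $h_i$ then decreases, and it decreases by at least $\eta\varepsilon/2$ as long as $w_i>\varepsilon$.

Take $n_1=2+\lceil2\log(1/\varepsilon)/(\eta\varepsilon)\rceil$, and then choose $T_0(\eta)$ accordingly. At step $n_1$ all weights are at most $\varepsilon$, so (14) holds from then on. ∎
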